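\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}

\title{An Elementary Proof of the Gap Safe Screening Rules\\ for Robust Support Vector Machines under Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Support Vector Machines (R-SVMs) guard against feature noise by training on the worst perturbation of each sample within a ball.
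Nguyen, Tran and Nguyen recently showed that the duality gap can certify, during training, that an optimal dual variable lies at one of its bounds.
Their proof passes through a second-order cone program, Slater's condition, strong duality and the Karush--Kuhn--Tucker conditions.
We prove the same theorem, with the same hypotheses and thresholds, without any of these.
The argument consists of differentiating the dual objective and completing a square.
Strong duality is not needed, and follows afterwards in a few lines.
The same two computations also give the RYU safe ball for R-SVMs, which those authors left open and whose squared radius is at most half that of the GAP ball.
\end{abstract}

\section{Introduction}

The classifier of a Support Vector Machine (SVM) \citep{cortes1995} is often determined by a small part of the training set.
Safe screening, introduced for features by \citet{elghaoui2012} and for SVM samples by \citet{ogawa2013}, detects irrelevant data before the solver has finished.
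A screening rule combines an optimality condition with a safe region, that is, a set known to contain the solution.
Two standard regions are the GAP ball \citep{fercoq2015,ndiaye2017} and the smaller RYU ball \citep{tran2025}.
Both are built on Fenchel--Rockafellar duality for objectives of the form $f(Aw)+g(w)$.

Under feature noise, the Robust SVM (R-SVM) replaces each hinge loss by its worst value over an uncertainty set; see \citet{xu2009}.
This puts the norm of $w$ inside every loss term, so the usual constructions do not apply directly.
\citet{nguyen2026} obtained a GAP safe rule for this model, which is their main result (Theorem~4 there).
They rewrite the R-SVM as a second-order cone program (SOCP), introduce three families of multipliers, and invoke strong duality through Slater's condition.
The Karush--Kuhn--Tucker (KKT) conditions then relate the dual solution $\alpha^\star$ to the primal solution $w^\star$, and strong convexity locates $w^\star$.
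We know of no other proof of their theorem.

The duality theory in that proof serves to connect $\alpha^\star$ with $w^\star$.
However, $w^\star$ appears neither in the screening test nor in its conclusion.
We therefore work with a vector $u^\star$ given by an explicit formula in $\alpha^\star$.
Although the dual objective contains a norm and a positive part, it is differentiable at every feasible point, and its partial derivatives at $\alpha^\star$ are one minus the worst-case margins of $u^\star$.
Completing a square places $u^\star$ in the GAP ball.
These two facts prove the rule, and we never need to know that $u^\star$ solves the primal problem.

The ingredients have close precedents.
Screening by the sign of a dual partial derivative is used by \citet{zimmert2015} for the standard SVM, by \citet{raj2016} for smooth box-constrained problems, and by \citet{zhai2020} for the ramp-loss SVM.
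Our derivative formula is an instance of the theorem of \citet{danskin1966}, and our completed square is an analogue of the refined Fenchel--Young inequality in \citet{tran2025}.
The formulas for the dual objective and for $u^\star$, as well as the final estimate of a margin over a ball, come from \citet{nguyen2026}.
None of these results is assumed: the proofs below use only the chain rule and the Cauchy--Schwarz and triangle inequalities.
Table~\ref{tab:position} compares the closest approaches.

\begin{table}[H]
\centering
\small
\caption{Duality theory used by closely related safe screening results}
\label{tab:position}
\begin{tabular}{l c l l}
\toprule
\textbf{Problem and reference} & \textbf{Noise} & \textbf{Duality theory used} & \textbf{Safe ball}\\
\midrule
Box constraints \citep{raj2016} & --- & Fenchel--Rockafellar & GAP\\
$f(Aw)+g(w)$ \citep{tran2025} & --- & Fenchel--Rockafellar & RYU\\
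R-SVM \citep{nguyen2026} & Feature & SOCP, Slater, KKT & GAP\\
R-SVM \textbf{(this paper)} & Feature & None & GAP, RYU\\
\bottomrule
\end{tabular}
\end{table}

Our contribution has two parts.
First, we give a short, self-contained proof of the screening theorem of \citet{nguyen2026} at full strength.
Second, as a by-product, we answer their question of whether the RYU ball can be adapted to the R-SVM.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:dual} carries out the two computations.
Section~\ref{sec:screening} proves the screening rules.
Section~\ref{sec:consequences}, on which that proof does not depend, derives strong duality and the RYU ball.

\section{R-SVM with Euclidean Uncertainty Sets}
\label{sec:model}

Let $\cN\triangleq\{1,\dots,n\}$.
Sample $i\in\cN$ has a nominal feature vector $\tilde x_i\in\mathbb{R}^m$, a label $y_i\in\{-1,+1\}$ and an uncertainty radius $\rho_i\ge 0$.
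We write $\|\cdot\|$ for the Euclidean norm, $[t]_+\triangleq\max(t,0)$, and $\Theta(c,r)$ for the closed ball with center $c$ and radius $r$.

By the Cauchy--Schwarz inequality and its equality case, the \emph{worst-case margin} of sample $i$ under a weight vector $w\in\mathbb{R}^m$ is
\begin{equation}
\label{eq:psi}
\psi_i(w)\triangleq\min_{\|\delta\|\le\rho_i} y_i\langle w,\tilde x_i+\delta\rangle
= y_i\langle w,\tilde x_i\rangle-\rho_i\|w\| .
\end{equation}
Given $C>0$, the R-SVM minimizes the regularized worst-case hinge loss:
\begin{equation}
\label{eq:primal}
\min_{w\in\mathbb{R}^m}\ \cP(w)\triangleq\frac12\|w\|^2+C\sum_{i\in\cN}\bigl[1-\psi_i(w)\bigr]_+ .
\end{equation}

\section{Dual Objective and Duality Gap for R-SVM}
\label{sec:dual}

\subsection{Dual Problem}

For $\alpha\in\mathbb{R}^n$, set
\[
d\triangleq\sum_{i\in\cN}\alpha_i y_i\tilde x_i,\qquad
s\triangleq\sum_{i\in\cN}\alpha_i\rho_i,\qquad
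\tau\triangleq\bigl[\|d\|-s\bigr]_+ .
\]
As in \citet{nguyen2026}, a \emph{dual solution} is any maximizer $\alpha^\star$ of
\begin{equation}
\label{eq:dual}
\max_{\alpha\in[0,C]^n}\ \cD(\alpha)\triangleq\sum_{i\in\cN}\alpha_i-\frac12\tau^2 .
\end{equation}
One exists, since $\cD$ is continuous and the box is compact.
We use \eqref{eq:dual} only as a definition and assume no relation between $\cP$ and $\cD$.

For $\alpha\in[0,C]^n$ we have $s\ge0$, so $\tau>0$ implies $d\neq0$.
Let $u(\alpha)$ be the vector $d$ shortened by $s$, stopping at the origin:
\[
u(\alpha)\triangleq\tau\,\frac{d}{\|d\|}\quad\text{if }\tau>0,
\qquad
u(\alpha)\triangleq0\quad\text{if }\tau=0 .
\]
In both cases,
\begin{equation}
\label{eq:u}
\|u(\alpha)\|=\tau
\qquad\text{and}\qquad
\|d-u(\alpha)\|\le s .
\end{equation}

\subsection{Gradient of the Dual Objective}

\begin{lemma}[Dual gradient]
\label{lem:gradient}
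The function $\cD$ is differentiable at every $\alpha\in[0,C]^n$, and
\[
\frac{\partial\cD}{\partial\alpha_i}(\alpha)=1-\psi_i\bigl(u(\alpha)\bigr),\qquad\forall i\in\cN .
\]
\end{lemma}

\begin{proof}
If $\tau>0$ at $\alpha$, then $d\ne0$ and $\tau=\|d\|-s$ near $\alpha$, and the chain rule gives
\[
\frac{\partial\cD}{\partial\alpha_i}(\alpha)
=1-\tau\left(\frac{y_i\langle d,\tilde x_i\rangle}{\|d\|}-\rho_i\right)
=1-\psi_i\bigl(u(\alpha)\bigr).
\]
If $\tau=0$ at $\alpha$, then $\tau(\alpha+h)^2=O(\|h\|^2)$, because $\tau$ is a Lipschitz function on $\mathbb{R}^n$.
Hence $\tau^2$ has zero gradient at $\alpha$, and each partial derivative of $\cD$ equals $1=1-\psi_i(0)$.
\end{proof}

\begin{remark}
In the proof of their Theorem~2, \citet{nguyen2026} describe $\cD$ as nondifferentiable at the optimum.
Lemma~\ref{lem:gradient} corrects this side remark, on which their screening rules do not depend.
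\end{remark}

\subsection{Lower Bound on the Duality Gap}

\begin{lemma}[Gap inequality]
\label{lem:gap}
For all $w\in\mathbb{R}^m$ and $\alpha\in[0,C]^n$,
\[
\frac12\|w-u(\alpha)\|^2\le\cP(w)-\cD(\alpha).
\]
\end{lemma}

\begin{proof}
Write $u=u(\alpha)$.
We have $C[t]_+\ge\alpha_i t$ for every real $t$, and $\langle d-u,w\rangle\le s\|w\|$ by \eqref{eq:u}.
Therefore
\begin{align}
\cP(w)
&\ge\frac12\|w\|^2+\sum_{i\in\cN}\alpha_i\bigl(1-\psi_i(w)\bigr)
=\sum_{i\in\cN}\alpha_i+\frac12\|w\|^2-\langle d,w\rangle+s\|w\|
\label{eq:first}\\
&\ge\sum_{i\in\cN}\alpha_i+\frac12\|w\|^2-\langle u,w\rangle
=\cD(\alpha)+\frac12\|w-u\|^2 ,
\label{eq:second}
\end{align}
where the last equality uses $\|u\|=\tau$.
\end{proof}

\section{Safe Screening for R-SVM}
\label{sec:screening}

From now on, $\alpha^\star$ is an arbitrary dual solution and $u^\star\triangleq u(\alpha^\star)$.
Applied at $\alpha^\star$, Lemma~\ref{lem:gradient} gives an ideal rule, and Lemma~\ref{lem:gap} makes that rule computable.

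\subsection{Ideal Safe Screening}

\begin{theorem}[Ideal rule]
\label{thm:ideal}
For every $i\in\cN$,
\[
\psi_i(u^\star)>1\ \Rightarrow\ \alpha_i^\star=0,
\qquad\qquad
\psi_i(u^\star)<1\ \Rightarrow\ \alpha_i^\star=C .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gradient}, the $i$-th partial derivative of $\cD$ at $\alpha^\star$ is negative in the first case and positive in the second.
If $\alpha_i^\star$ were not at the stated endpoint of $[0,C]$, a small step toward that endpoint would increase $\cD$.
\end{proof}

\subsection{Practical Safe Screening Rule}

The next statement is Theorem~4 of \citet{nguyen2026}.
The pair $(w,\alpha)$ is arbitrary, so it may be the current iterate of any solver.

\begin{theorem}[Practical rule]
\label{thm:main}
Let $w\in\mathbb{R}^m$ and $\alpha\in[0,C]^n$.
Then $G\triangleq\cP(w)-\cD(\alpha)$ is nonnegative.
Put $R\triangleq\sqrt{2G}$ and
\begin{align*}
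\LB_i&\triangleq y_i\langle w,\tilde x_i\rangle-\rho_i\bigl(\|w\|+R\bigr)-R\|\tilde x_i\|,\\
\UB_i&\triangleq y_i\langle w,\tilde x_i\rangle-\rho_i\bigl[\|w\|-R\bigr]_+ +R\|\tilde x_i\| .
\end{align*}
For every dual solution $\alpha^\star$ and every $i\in\cN$,
\[
\LB_i>1\ \Rightarrow\ \alpha_i^\star=0,
\qquad\qquad
\UB_i<1\ \Rightarrow\ \alpha_i^\star=C,
\]
and otherwise $\alpha_i^\star\in[0,C]$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap} and the maximality of $\alpha^\star$,
\[
\frac12\|w-u^\star\|^2\le\cP(w)-\cD(\alpha^\star)\le\cP(w)-\cD(\alpha)=G .
\]
Thus $G\ge0$ and $u^\star\in\Theta(w,R)$.
The Cauchy--Schwarz and triangle inequalities then give
\[
\bigl|y_i\langle u^\star-w,\tilde x_i\rangle\bigr|\le R\|\tilde x_i\|,
\qquad
\bigl[\|w\|-R\bigr]_+\le\|u^\star\|\le\|w\|+R .
\]
Hence $\LB_i\le\psi_i(u^\star)\le\UB_i$ by \eqref{eq:psi}, and Theorem~\ref{thm:ideal} yields both implications.
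The last assertion is feasibility of $\alpha^\star$.
\end{proof}

\section{Strong Duality and the RYU Ball}
\label{sec:consequences}

The proof of the main theorem is complete.
We now show that the same two lemmas also give the duality statements that it avoided, together with a smaller safe region.

\subsection{Strong Duality}

Let $\cL(w,\alpha)\triangleq\frac12\|w\|^2+\sum_{i\in\cN}\alpha_i(1-\psi_i(w))$ be the Lagrangian, which appears in \eqref{eq:first}.

\begin{corollary}[Strong duality]
\label{cor:duality}
For every $\alpha\in[0,C]^n$ we have $\cD(\alpha)=\min_w\cL(w,\alpha)$.
Moreover, $\cP$ has the unique minimizer $w^\star=u^\star$, and $\cP(w^\star)=\cD(\alpha^\star)$.
\end{corollary}

\begin{proof}
For $u=u(\alpha)$ we have $\langle d-u,u\rangle=s\|u\|$, since either $u=0$ or $d-u=s\,u/\|u\|$.
So \eqref{eq:second} is an equality at $w=u$, which proves the first claim.

By Theorem~\ref{thm:ideal}, $C[t]_+=\alpha_i^\star t$ for $t=1-\psi_i(u^\star)$.
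So at $(u^\star,\alpha^\star)$ the inequality \eqref{eq:first} is an equality too, and $\cP(u^\star)=\cD(\alpha^\star)$.
Lemma~\ref{lem:gap} now reads $\cP(w)\ge\cP(u^\star)+\frac12\|w-u^\star\|^2$ for all $w$.
\end{proof}

Since $u^\star=w^\star$, Theorem~\ref{thm:ideal} is the ideal rule of \citet[Theorem~3]{nguyen2026}.
Likewise, the proof of Theorem~\ref{thm:main} gives their Lemmas~4 and~5, namely $w^\star\in\Theta(w,R)$ and $\LB_i\le\psi_i(w^\star)\le\UB_i$.

\begin{remark}
Deleting the samples with $\LB_i>1$ leaves the classifier unchanged.
Indeed, the reduced dual problem is \eqref{eq:dual} restricted to the face of the box on which those coordinates vanish.
This face contains $\alpha^\star$, so Corollary~\ref{cor:duality}, applied to the reduced data, returns the same vector $u^\star$.
\end{remark}

\subsection{RYU Ball}

Using the gap inequality twice, as \citet{tran2025} do in the composite setting, shrinks the safe region.

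\begin{corollary}[RYU ball for R-SVM]
\label{cor:ryu}
In the setting of Theorem~\ref{thm:main}, let
\[
c\triangleq\frac{w+u(\alpha)}{2},
\qquad
r\triangleq\sqrt{G-\tfrac14\|w-u(\alpha)\|^2}.
\]
Then $r$ is well defined, $r\le R/\sqrt2$, and $w^\star\in\Theta(c,r)\subseteq\Theta(w,R)$.
The implications of Theorem~\ref{thm:main} remain valid with $(c,r)$ in place of $(w,R)$ in $\LB_i$ and $\UB_i$.
\end{corollary}

\begin{proof}
Add the inequalities of Lemma~\ref{lem:gap} for the pairs $(w,\alpha^\star)$ and $(w^\star,\alpha)$.
Corollary~\ref{cor:duality} and the parallelogram identity give
\[
G\ge\frac12\|w-w^\star\|^2+\frac12\|w^\star-u(\alpha)\|^2
=\|w^\star-c\|^2+\frac14\|w-u(\alpha)\|^2 .
\]
Thus $r$ is real and $\|w^\star-c\|\le r\le\sqrt G=R/\sqrt2$.
From $\|c-w\|^2+r^2=G$ we get $\|c-w\|+r\le\sqrt{2G}=R$, which is the inclusion.
Finally, the proof of Theorem~\ref{thm:main} applies to any ball containing $u^\star=w^\star$.
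\end{proof}

\begin{remark}
If the primal iterate is recovered from the dual one by $w=u(\alpha)$, then $c=w$ and $r=\sqrt G$.
For the standard SVM, this gain of $\sqrt2$ is due to \citet{zimmert2015}.
No smaller multiple of $\sqrt G$ is valid in general.
To see this, take $n=m=1$, $C=1$, $y_1\tilde x_1=1+\rho_1$ and $w=\alpha=0$; then $G=1$ and $w^\star=1$.
\end{remark}

\section{Conclusion}

The GAP safe screening rules for the R-SVM follow from a formula for the dual gradient and a completed square, both evaluated at a dual solution.
No conic reformulation, constraint qualification, multiplier theorem or minimax theorem is required.
The same computations yield strong duality and extend the RYU ball to this model.
We have not measured how much training time the smaller ball saves, and this remains a question for numerical work.

\end{document}
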